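\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\M}{\mathbf M}
\newcommand{\UU}{\mathbf U}
\newcommand{\p}{\mathbf p}
\newcommand{\ii}{\mathrm i}

\begin{document}
\begin{frontmatter}

\title{Finite-Time Structural Balance in the Bandwagon Bias Model:\\
Sharp Thresholds, and Random Opinions on Two Topics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the bandwagon bias model of De Pasquale and Valcher, $N$ agents with opinions on $m$ topics either reach a structurally balanced equilibrium in finite time or see their opinions vanish. In this paper we give sharp thresholds between these outcomes. For all $N\ge3$, all $m$ and all nonzero initial opinion vectors, either the asymptotic decay factor of the opinions is at most $2/3$, or more than two thirds of the agents form a balanced core and the factor equals the fraction of agents in the core. Finite-time convergence is therefore equivalent to the factor exceeding $1-1/N$. Balance is not almost sure: for $N,m\ge3$ it fails on a nonempty open set. For two topics and almost every initial condition, the threshold drops to $2/3$. For two topics and i.i.d.\ centered Gaussian opinions, finite-time convergence has probability tending to one as $N\to\infty$, and the fraction of unbalanced triads falls from nearly $1/4$ to nearly $0$ around time $\log N/(2\log\Lambda)$, where $\Lambda=(4+\sqrt{13})/3$.
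\end{abstract}

\begin{keyword}
Opinion dynamics, homophily, structural balance, finite-time convergence.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A signed social network is structurally balanced when it consists of at most two internally friendly and mutually hostile factions \cite{CH}. On a fixed network, this property decides whether opinions polarize or fade away \cite{Altafini}. Dynamic balance theory asks how it arises when the network itself evolves \cite{Marvel,Mei}.

Liu et al.\ \cite{Liu} let appraisals and opinions evolve together. De Pasquale and Valcher \cite{DPV} introduced the version studied here, which retains only the signs of the appraisals. Their main theorem shows that four conditions are equivalent: the normalized appraisal matrix has the eigenvalue $1$ at some time; two consecutive opinion matrices coincide; an equilibrium is reached in finite time; a complete and balanced equilibrium is reached in finite time. They also prove that the opinions tend to zero otherwise. Each of these conditions detects an equilibrium only once it has been reached. On the basis of simulations with Gaussian data, \cite{DPV} states that they fail only on a null set. Later work by Disar\`o and Valcher \cite{DV} proves convergence for a different model, with prejudices. We know of no stronger result for the model of \cite{DPV}.

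We strengthen that theorem by means of an alignment index $\rho(t)\in(0,1]$, computed from the current opinions, and the decay factor $\gamma$ of the trajectory. For $N\ge3$ agents with nonzero opinions on any number $m$ of topics, the four conditions are equivalent to $\gamma>1-1/N$, and also to $\rho(t)>1-1/N$ for some $t$. More precisely, we determine the asymptotic form of every trajectory for which $\gamma$ or some $\rho(t)$ exceeds $2/3$ (Theorem \ref{main}). For $m\ge2$ the constant $1-1/N$ is optimal, and so is $2/3$ when $3$ divides $N$. The null set statement turns out to be false for all $N,m\ge3$ (Proposition \ref{open}).

For two topics we go further. For almost every initial condition, $\rho(t)>2/3$ at a single time already forces finite-time convergence (Theorem \ref{planar}). For independent opinion vectors with a common rotationally invariant density of finite variance, this happens with probability tending to one as $N\to\infty$, and we find the time at which all but a vanishing fraction of the triads become balanced (Theorem \ref{random}). This covers the Gaussian data of \cite{DPV} when $m=2$. We do not prove these two results for $m\ge3$.

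Several ideas come from other problems. The use of projection constants to bound eigenvalues follows \cite{STW}. Showing first that the interaction graph freezes is also the strategy for the Hegselmann--Krause model on the circle \cite{HMW}. The amplification of sampling noise by the most unstable Fourier mode was studied for other particle systems in \cite{GPY,BPA}. Here a comparison argument follows that mode through the nonlinear regime, up to balance.

Section \ref{s:model} recalls the model and derives spectral estimates. Section \ref{s:finite} proves the main theorem. Sections \ref{s:long} and \ref{s:random} treat two topics, with generic and with random initial opinions. Section \ref{s:conc} lists what remains open, and two technical lemmas are proved in the Appendix.
\medskip

{\bf Notation}. We write $[1,N]=\{1,\dots,N\}$. The rows of $\Y$ are $y_1,\dots,y_N$, with inner product $y_i\cdot y_j$ and length $|y_i|$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\sgn$ acts entrywise. Eigenvalues $\lambda_k$ of symmetric matrices and singular values $\sigma_k$ are in decreasing order, the latter padded with zeros. The products $\sigma_1\sigma_2$ and $\sigma_1\sigma_2\sigma_3$ are submultiplicative. A triad of distinct agents is \emph{unbalanced} in $\X$ if $X_{ij}X_{jk}X_{ki}=-1$.

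We will use Gr\"unbaum's conjecture, proved in \cite{CL} (see also \cite{DL}), in the form given in \cite[Theorem 4.1, $r=2$]{STW}.

\begin{lemma}[Rank-two projections]\label{proj}
Every orthogonal projection $\mathbf Q\in\R^{n\times n}$ of rank two satisfies $\sum_{i,j}|Q_{ij}|\le4n/3$.
\end{lemma}

Let $\A\in\R^{N\times N}$ be symmetric with $|A_{ij}|\le1/N$. Projecting onto two eigenvectors and bounding $|\tr(\A\mathbf Q)|$ gives the second inequality in
\begin{equation}\label{two}
\|\A\|\le1,\qquad |\lambda_k(\A)+\lambda_l(\A)|\le4/3\quad(k\ne l).
\end{equation}

\section{The model: alignment index and spectral properties}\label{s:model}

The opinion matrix $\Y(t)\in\R^{N\times m}$ and the appraisal matrix $\X(t)$ obey
\begin{equation}\label{model}
\X(t+1)=\sgn\big(\Y(t)\Y(t)^\top\big),\qquad \Y(t+1)=\A(t)\Y(t),
\end{equation}
where $\A(t):=\X(t+1)/N$.
\medskip

{\bf Assumption 1}. \emph{Throughout, $N\ge3$ and $\Y(0)$ has no zero rows.}
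\medskip

No row ever vanishes \cite{DPV}, as one also sees from $y_i(t+1)\cdot y_i(t)=\frac1N\sum_j|y_i(t)\cdot y_j(t)|>0$. The nonzero equilibria are $\X=\p\p^\top$, $\Y=\p\mathbf a^\top$, with $\p\in\{-1,1\}^N$ and $\mathbf a\ne0$, and one is reached as soon as $\X(t)$ has this form \cite{DPV}. We then say that the model \emph{converges in finite time}.

\begin{definition}[Alignment index and decay factor]
For $\Y\neq0$ and for a trajectory of \eqref{model}, set
\[
\rho(\Y):=\frac{\sum_{i,j}|y_i\cdot y_j|}{N\|\Y\|^2},\qquad
\rho(t):=\rho(\Y(t)),\qquad
\gamma:=\limsup_{t\to\infty}\|\Y(t)\|^{1/t}.
\]
\end{definition}

The index is continuous, scale invariant and at most $1$. To handle limits of trajectories, we call a symmetric matrix $\A$ with $|A_{ij}|\le 1/N$ \emph{compatible} with $\Y$ if $NA_{ij}=\sgn(y_i\cdot y_j)$ whenever $y_i\cdot y_j\ne0$.

\begin{lemma}[Spectral gap]\label{gap}
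Let $\Y$ have no zero rows and let $\A$ be compatible with it.
\begin{itemize}
\item[i)] $\lambda_1(\A)\ge\rho(\Y)$, and $|\lambda_k(\A)|\le4/3-\rho(\Y)$ for all $k\ge2$.
\item[ii)] If $\Y$ has rank at most two, then $\lambda_N(\A)\ge-1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Write $\rho=\rho(\Y)$. Since $\langle\Y,\A\Y\rangle=\rho\|\Y\|^2$, we have $\lambda_1\ge\rho$, and \eqref{two} gives $\lambda_2\le4/3-\rho$. Let $c_{ij}$ be the cosine of the angle between $y_i$ and $y_j$. The matrix $(c_{ij})$ is positive semidefinite, and $|NA_{ij}-c_{ij}|\le1-|c_{ij}|$. Hence a unit eigenvector $\mathbf v$ for $\lambda_N$ satisfies
\begin{equation}\label{neg}
-N\lambda_N\le\sum_{i,j}(1-|c_{ij}|)\,|v_iv_j|.
\end{equation}
With $r_i=|y_i|/\|\Y\|$ we have $N\rho=\sum_{i,j}|c_{ij}|r_ir_j$, so
\[
N(\rho-\lambda_N)\le S:=\sum_{i,j}\max\{r_ir_j,|v_iv_j|\}.
\]
The vectors $(\mathbf r,\mathbf r)/\sqrt2$ and $(\mathbf v,-\mathbf v)/\sqrt2$ are orthonormal in $\R^{2N}$. The projection onto their span has entries $(r_ir_j\pm v_iv_j)/2$, each sign occurring twice, so its absolute entries sum to $2S$. Lemma \ref{proj} gives $S\le4N/3$, that is, $-\lambda_N\le4/3-\rho$.

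ii) Now $c_{ij}=\cos(\phi_i-\phi_j)$, and $1-|c_{ij}|\le1-c_{ij}^2=\frac12-\frac12\cos2(\phi_i-\phi_j)$. The matrix $(\cos2(\phi_i-\phi_j))$ is positive semidefinite, so the right side of \eqref{neg} is at most $\frac12(\sum_i|v_i|)^2\le N/2$.
\end{proof}

\begin{lemma}[Monotone alignment]\label{mono}
If $\rho(t)>2/3$ and $\hat\Y=\Y(t)/\|\Y(t)\|$, then
\[
\rho(t+1)-\rho(t)\ge\big(2\rho(t)-\tfrac43\big)\,\|\A(t)\hat\Y-\rho(t)\hat\Y\|^2 .
\]
\end{lemma}

\begin{proof}
Write $\A=\A(t)$, $\rho=\rho(t)$ and $s_k=\langle\hat\Y,\A^k\hat\Y\rangle$. Then $s_1=\rho$ and $0<s_2\le1$. Since $|A_{ij}|\le1/N$, we have $\rho(t+1)=\rho(\A\hat\Y)\ge s_3/s_2$. Finally,
\[
s_3-\rho s_2=\big\langle(\A-\rho I)\hat\Y,\,(\A+\rho I)(\A-\rho I)\hat\Y\big\rangle,
\]
and $\A+\rho I\succeq(2\rho-4/3)I$ by Lemma \ref{gap}.
\end{proof}

\begin{remark}
The inequality $S\le4N/3$ is a weighted form of Terpai's bound on the sum of the spectral radii of a graph and its complement \cite{Terpai}. The last proof adapts the usual computation for Rayleigh quotients in the power method.
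\end{remark}

\begin{lemma}[Area contraction]\label{area}
Let $\Z\neq 0$ have rank at most two, possibly with zero rows, and let $\A$ be compatible with it. Then $\sigma_1\sigma_2(\A\Z)\le\frac49\,\sigma_1\sigma_2(\Z)$.
\end{lemma}

\begin{proof}
Let $\Z$ have $\beta N$ zero rows. Deleting the corresponding columns of $\A$ gives a matrix $\B$, and deleting also the corresponding rows gives $\A_0$. It suffices to prove $\sigma_1\sigma_2(\B)\le4/9$. Suppose this fails. As $\|\B\|^2\le1-\beta$, we get $\beta<1/9$. Also $\sigma_1\sigma_2(\A)>4/9$. By \eqref{two}, the two eigenvalues of $\A$ of largest modulus then have opposite signs, and all the others have modulus less than $1/3$.

By interlacing, $\lambda_2(\A_0)<1/3<(1-\beta)/2$. By Lemma \ref{gap} ii), applied to the nonzero rows, all eigenvalues of $\A_0$ are at least $-(1-\beta)/2$. So $\sigma_2(\A_0)\le(1-\beta)/2$. Since $\B^\top\B-\A_0^2$ is positive semidefinite with trace at most $\beta(1-\beta)$,
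\[
\sigma_2(\B)^2\le x:=\tfrac14(1-\beta)(1+3\beta)\le\tfrac12(1-\beta).
\]
Therefore
\[
\big(\sigma_1\sigma_2(\B)\big)^2\le x(1-\beta-x)=\tfrac3{16}(1-\beta)^3(1+3\beta)\le\tfrac3{16}<\tfrac{16}{81},
\]
a contradiction.
\end{proof}

\section{Sharp thresholds for convergence in finite time}\label{s:finite}

We first describe the trajectories whose index exceeds $2/3$, and then show that they include all those that decay slowly.

\begin{proposition}[Formation of a balanced core]\label{core}
Suppose that $\rho(t_0)>2/3$ for some $t_0$. Then there are $\mathbf a\ne0$ and $\p\in\{-1,0,1\}^N$, whose support $\mathcal C$ satisfies $\mu:=|\mathcal C|/N>2/3$, such that
\begin{equation}\label{asym}
\Y(t)=\mu^t\,\p\mathbf a^\top+O\big((4/3-\mu)^t\big).
\end{equation}
Moreover, $\rho(t)$ is nondecreasing for $t\ge t_0$ with limit $\mu$, and $X_{ij}(t)=p_ip_j$ for all $i,j\in\mathcal C$ and all large $t$.
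\end{proposition}

\begin{proof}
Let $\hat\Y(t)=\Y(t)/\|\Y(t)\|$. By Lemma \ref{mono}, $\rho(t)$ increases to some $\mu>2/3$, and $\A(t)\hat\Y(t)-\mu\hat\Y(t)\to0$. In particular, $\hat\Y(t+1)-\hat\Y(t)\to0$. The matrices $\A(t)$ range over a finite set. Hence, for large $t$, $\mu$ is an eigenvalue of $\A(t)$, and by Lemma \ref{gap} it is simple, while the others have modulus at most $4/3-\mu<\mu$.

Let $\mathbf u(t)$ be a unit eigenvector for $\mu$. The spectral gap gives $\hat\Y(t)\hat\Y(t)^\top-\mathbf u(t)\mathbf u(t)^\top\to0$, so the increments of $\mathbf u(t)\mathbf u(t)^\top$ tend to zero. These projections also range over a finite set, so we may take $\mathbf u(t)=\mathbf u$ for all large $t$. From then on, the component of $\Y(t)$ along $\mathbf u$ is nonzero and is multiplied by $\mu$ at each step, while the orthogonal component contracts by a factor of at most $4/3-\mu$. This is \eqref{asym} with $\mathbf u$ in place of $\p$.

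Let $\mathcal C$ be the support of $\mathbf u$. For $i,j\in\mathcal C$ and large $t$, it follows that $X_{ij}(t)=\sgn(u_iu_j)$. The eigenvalue equation becomes $N\mu|u_i|=\sum_j|u_j|$ for $i\in\mathcal C$. So $|u_i|$ is constant on $\mathcal C$ and $N\mu=|\mathcal C|$. Take $\p=\sgn(\mathbf u)$ and rescale $\mathbf a$.
\end{proof}

\begin{proposition}[Slow decay forces alignment]\label{slow}
If $\gamma>2/3$, then $\rho(t)>2/3$ for some $t$.
\end{proposition}

\begin{proof}
Fix $r\in(2/3,\gamma)$ and use the norm $\|\Y\|_*:=\max_{|a|=1}\sum_i|y_i\cdot a|\ge\sigma_1(\Y)$. The sequence $r^{-t}\|\Y(t)\|_*$ is unbounded, so there are times $t_n\to\infty$ at which it exceeds all its earlier values. Along a diagonal subsequence, for every $s\ge0$,
\[
\Y(t_n-s)/\|\Y(t_n)\|_*\to\Z_s,\qquad \A(t_n-s)\to\A_s .
\]
Here $\A_s$ is compatible with $\Z_s$, $\Z_{s}=\A_{s+1}\Z_{s+1}$, $\|\Z_0\|_*=1$ and $\|\Z_s\|_*\le r^{-s}$.

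Since $\|\A_s\|\le1$, we have $\sigma_1\sigma_2\sigma_3(\A_s)\le3^{-3/2}$. Thus $\sigma_1\sigma_2\sigma_3(\Z_s)\le3^{-3j/2}r^{-3(s+j)}$ for every $j$. Letting $j\to\infty$ shows that each $\Z_s$ has rank at most two. Lemma \ref{area} now gives $\sigma_1\sigma_2(\Z_0)\le(4/9)^sr^{-2s}\to0$. Hence $\Z_0=\mathbf w\mathbf a^\top$ with $|\mathbf a|=1$ and $\sum_i|w_i|=1$.

Every row of $\A_1\Z_1$ has length at most $\|\Z_1\|_*/N\le1/(rN)$. So $\sum_iw_i^2\le1/(rN)$, and $\rho(t_n)\to\rho(\Z_0)=1/(N\sum_iw_i^2)\ge r$.
\end{proof}

The next theorem collects these facts. Its condition i) stands for any of the four equivalent conditions of \cite{DPV}.

\begin{theorem}[Main theorem]\label{main}
Under Assumption 1, for every $m$, exactly one of the following holds:
\begin{itemize}
\item[a)] $\gamma\le2/3$ and $\rho(t)\le2/3$ for all $t$;
\item[b)] a core $\mathcal C$ of more than $2N/3$ agents forms as in Proposition \ref{core}, and $\gamma=\sup_t\rho(t)=|\mathcal C|/N$.
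\end{itemize}
Furthermore, the following conditions are equivalent:
\begin{itemize}
\item[i)] the model converges in finite time;
\item[ii)] case b) holds with $\mathcal C=[1,N]$;
\item[iii)] $\gamma>1-1/N$;
\item[iv)] $\rho(t)>1-1/N$ for some $t$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\rho(t)>2/3$ for some $t$, Proposition \ref{core} gives b). Otherwise Proposition \ref{slow} gives a). As $1-1/N\ge2/3$, this alternative shows that ii), iii) and iv) are equivalent. Condition ii) gives $\X(t)=\p\p^\top$ for large $t$, hence i). Finally, i) gives $\gamma=1$.
\end{proof}

Case a) is not negligible. The three-agent example in \cite{DPV} has, up to signs, the appraisal matrix of the case $k=N=3$ below.

\begin{proposition}[Open sets of vanishing opinions]\label{open}
Let $N\ge3$. If $m\ge3$, or if $m=2$ and $N$ is not a power of two, then $\Y(t)\to0$ for all $\Y(0)$ in a nonempty open set.
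\end{proposition}

\begin{proof}
Suppose that $\A=\sgn(\UU\UU^\top)/N$ has no zero entries and that $\A\UU=\mu\UU$ with $\mu=\sigma_1(\A)<1$. Let $\Y(0)=\UU+\mathbf D$ with $\mathbf D$ small. By induction, $\mu^{-t}\Y(t)=\UU+(\A/\mu)^t\mathbf D$ stays within $\|\mathbf D\|$ of $\UU$, and $\A(t)=\A$. Hence $\gamma=\mu<1$. It remains to construct $\UU$.

If $N$ has an odd divisor $k\ge3$, place $N/k$ agents at each planar unit vector $e^{\ii\pi j/k}$, $j\in[1,k]$. The range of $\A$ consists of vectors that are constant on these groups. Extending them by $w_{j+k}=-w_j$, we have $(\A\mathbf w)_j=\frac1k\sum_{|d|<k/2}w_{j+d}$. The eigenvectors are $(e^{\ii\pi\ell j/k})_j$ for odd $\ell\in(-k,k]$, with eigenvalues $\sin(\pi\ell/2)/(k\sin\frac{\pi\ell}{2k})$. The modulus is largest exactly for $\ell=\pm1$, so $\UU$ works with $\mu=1/(k\sin\frac{\pi}{2k})$.

Otherwise $4$ divides $N$ and $m\ge3$. Place $N/4$ agents at each vertex of a regular tetrahedron centered at the origin. On the groups, $\A$ acts as $(2I-\mathbf1\mathbf1^\top)/4$, with eigenvalues $\pm1/2$, and $\A\UU=\UU/2$.
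\end{proof}

\begin{remark}\label{sharp}
Let $m\ge2$. Giving $c>2N/3$ agents one opinion and the others an orthogonal one realizes case b) with $|\mathcal C|=c$. So every core size allowed by the theorem occurs, and $1-1/N$ cannot be lowered. If $3$ divides $N$, the construction with $k=3$ gives an open set on which $\gamma=\lim_t\rho(t)=2/3$ and $(3/2)^t\Y(t)$ has a limit of rank two. So $2/3$ cannot be lowered either.
\end{remark}

\section{Long term behavior with two topics}\label{s:long}

From now on $m=2$. We show that the core, when it forms, almost always contains everybody.

\begin{definition}[Generic initial condition]
$\Y(0)$ is \emph{generic} if $\mathbf q^\top\Y(0)\Y(0)^\top\mathbf q'\ne0$ for all nonzero $\mathbf q,\mathbf q'\in\R^N$ with algebraic entries.
\end{definition}

This excludes the zero sets of countably many nonzero polynomials, so almost every $\Y(0)$ is generic. We have $\Y(t)=\M(t)\Y(0)$, where $\M(t):=\A(t-1)\cdots\A(0)$ is rational and has no zero rows. Hence no two opinions on a generic trajectory are ever orthogonal.

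\begin{lemma}[Freezing of the appraisals]\label{freeze}
If $\Y(0)$ is generic, then $\X(t)$ changes at most $2N-2$ times, and the number $k(t)$ of lines spanned by the individual opinions is eventually constant and odd. Moreover, the range of $\M(t)$ contains that of $\A(t)$.
\end{lemma}

\begin{proof}
If $k(t)=1$, an equilibrium is reached at the next step. Suppose $k=k(t)\ge2$. The lines perpendicular to the opinions cut the plane into $2k$ open sectors. These are the normal cones at the vertices of the polygon $\frac1N\sum_j[-y_j(t),y_j(t)]$, and $y_i(t+1)$ is the vertex whose sector contains $y_i(t)$. The origin is interior to the polygon, so its vertices lie on distinct rays, in the same cyclic order as their sectors. Thus the update merges those of the $2k$ \emph{opinion rays}, through the points $\pm y_i(t)$, that share a sector, and otherwise preserves their cyclic order. In particular, $k(t+1)\le k(t)$.

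If $k(t+1)=k(t)$, opinion rays and perpendicular rays alternate. Let $Q$ and $Q'$ be the open quarter planes on the two sides of $y_i(t)$. The two boundary rays of $Q$ are of different kinds, so $Q$ contains equally many rays of each kind. A rotation by a right angle matches the perpendicular rays in $Q$ with the opinion rays in $Q'$. Hence $Q$ and $Q'$ each contain $(k-1)/2$ opinion rays. So $k$ is odd, and $X_{ij}(t+1)=1$ exactly when the rays of $y_i(t)$ and $y_j(t)$ are at most $(k-1)/2$ places apart in the cyclic order. It follows that $\X(t+1)=\X(t+2)$ whenever $k(t)=k(t+2)$. Since $k(t)$ drops at most $N-1$ times, the first claims follow.

Let $V(t)$ be the space of $\mathbf w\in\R^N$ such that $w_i=\pm w_j$ whenever $y_i(t)$ and $\pm y_j(t)$ lie on the same ray. It has dimension $k(t)$, and the range of $\A(t)$ lies in $V(t+1)\subseteq V(t)$. Orient the opinions into a half plane and sort them by angle. Up to sign, the rows of $\X(t+1)$ then have the form $(1,\dots,1,-1,\dots,-1)$, and the $k(t+1)$ distinct ones are linearly independent. So the range of $\A(t)$ equals $V(t+1)$. A symmetric matrix maps its range onto itself, whence $\A(t)V(t)=V(t+1)$. By induction, the range of $\M(t)$ contains $V(t)$.
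\end{proof}

\begin{theorem}[Classification for two topics]\label{planar}
Let $m=2$ and let $\Y(0)$ be generic. Let $\X^*$ be the final appraisal matrix and $\mu=\lambda_1(\X^*/N)$. Then $\mu^{-t}\Y(t)$ tends to a matrix $\UU$ with $\sgn(\UU\UU^\top)=\X^*$. Either the model converges in finite time, or the final number of lines is odd and at least three, and $\mu\in(1/2,2/3]$ is a multiple eigenvalue. Consequently, finite-time convergence is equivalent to $\gamma>2/3$, and also to $\rho(t)>2/3$ for some $t$.
\end{theorem}

\begin{proof}
Let $\A(t)=\A$ for $t\ge t_0$, and let $c_{ij}$ be the cosines at time $t_0$. Apply Lemma \ref{gap} to the opinions normalized to unit length. As $c_{ij}^2=\frac12+\frac12\cos2(\phi_i-\phi_j)$,
\[
\mu\ge N^{-2}\sum_{i,j}|c_{ij}|\ge N^{-2}\sum_{i,j}c_{ij}^2\ge\tfrac12\ge-\lambda_N(\A).
\]
No $c_{ij}$ vanishes, so either the second inequality is strict or $\mu=1$. In both cases $\mu>1/2\ge-\lambda_N(\A)$. Therefore $\mu^{-s}\Y(t_0+s)\to\mathbf W:=\mathbf P\M(t_0)\Y(0)$, where $\mathbf P$ projects onto the eigenspace of $\mu$. Lemma \ref{freeze} gives $\mathbf P\M(t_0)\ne0$. Spectral projections of rational symmetric matrices have algebraic entries, so $\mathbf W\ne0$ by genericity.

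Expand $y_i(t_0+2s)=\sum_\nu\nu^s\,\mathbf q_{i\nu}^\top\Y(0)$ over the eigenvalues $\nu$ of $\A^2$, with algebraic vectors $\mathbf q_{i\nu}$. Put $d_i=\mathbf q_{i\nu}^\top\Y(0)$ for the largest $\nu$ with $\mathbf q_{i\nu}\ne0$. This $\nu$ is positive, because $y_i$ never vanishes. By genericity $d_i\cdot d_j\ne0$, so $X^*_{ij}=\sgn(d_i\cdot d_j)$. Each row $w_j$ of $\mathbf W$ is $0$ or $d_j$, and $\A\mathbf W=\mu\mathbf W$. Hence
\[
\mu\,w_i\cdot d_i=\frac1N\sum_j|w_j\cdot d_i|>0 .
\]
Thus $w_i=d_i$ for all $i$, and $\UU=\mu^{-t_0}\mathbf W$ satisfies $\sgn(\UU\UU^\top)=\X^*$.

If $\mu$ is simple, then $\UU$ has rank one, so $\X^*=\p\p^\top$ and the model converges in finite time. Otherwise $\gamma=\mu\le2/3$ by \eqref{two}, so case a) of Theorem \ref{main} holds. The final number of lines is then odd by Lemma \ref{freeze}, and it is not one.
\end{proof}

By Remark \ref{sharp}, the constant $2/3$ is again optimal when $3$ divides $N$.

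\section{Random initial opinions on two topics}\label{s:random}

Uniformly spread unit opinions have index $2/\pi<2/3$ in the limit $N\to\infty$. We show that sampling noise carries the index across the threshold. Below, $C$ denotes absolute constants that may change from line to line.

Identify $\R^2$ with $\mathbb C$. A \emph{profile} is a bounded Borel function $y:\R\to\mathbb C$ with $y(x+\pi)=-y(x)$. Set
\[
Ty(x)=\frac12\int_0^\pi\sgn\big(y(x)\cdot y(z)\big)\,y(z)\,dz,\qquad
\rho(y)=\frac{\int_0^\pi\!\int_0^\pi|y(x)\cdot y(z)|\,dx\,dz}{\pi\int_0^\pi|y|^2}.
\]
We represent $\Y$ by the profile equal to $y_j$ on $[\pi(j-1)/N,\pi j/N)$. This preserves $\rho$, and $T$ is exactly the update \eqref{model} times the irrelevant factor $\pi/2$.

The profile $E(x)=e^{\ii x}$ is fixed by $T$. Given a bounded $\pi$-periodic Borel function $f_0$, define $f_t$ by $T^t(E(1+f_0))=E(1+f_t)$. Translating $f_0$ translates every $f_t$ and does not affect $\rho$. The linearization of $f_0\mapsto f_1$ will turn out to be
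\[
Lf(x)=Kf(x)+\ii\,\mathrm{Im}\big(f(x)-f(x+\tfrac\pi2)\big),\qquad
Kf(x)=\frac12\int_{-\pi/2}^{\pi/2}e^{\ii s}f(x+s)\,ds.
\]
Put
\[
\Lambda=\frac{4+\sqrt{13}}3,\qquad q=\frac{3+\sqrt{13}}2,\qquad v(x)=\cos2x-\ii q\sin2x,
\]
and note that $\Lambda>7/3$ and $\Lambda^2>6$. The nonnegative multiples of translates of $v$ form a real plane. Let $\Pi$ be the orthogonal projection onto it, for the inner product $\int_0^\pi f\cdot g$.

\begin{lemma}[Dominant mode]\label{mode}
$Lv=\Lambda v$, and $\|L^tf-\Lambda^t\Pi f\|_\infty\le C(7/3)^t\|f\|_\infty$.
\end{lemma}

\begin{proof}
On the Fourier coefficients of $(\mathrm{Re}f,\mathrm{Im}f)$ at the even frequency $\ell$, $L$ acts by the Hermitian matrix
\[
\begin{bmatrix}c_\ell&-\ii\ell c_\ell\\ \ii\ell c_\ell&c_\ell+1-(-1)^{\ell/2}\end{bmatrix},
\qquad c_\ell=\frac{(-1)^{\ell/2}}{1-\ell^2}.
\]
For $\ell=0$ this is the identity. For $\ell=\pm2$ its eigenvalues are $(4\pm\sqrt{13})/3$, and the larger one corresponds to the range of $\Pi$. For $|\ell|\ge4$ its norm is at most $2+1/(|\ell|-1)\le7/3$. So $h_t=L^t(f-\Pi f)$ has $L^2$ norm at most $C(7/3)^t\|f\|_\infty$. The claim follows by iterating $\|h_{t+1}\|_\infty\le2\|h_t\|_\infty+C\|h_t\|_{L^2}$.
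\end{proof}

The next two lemmas are proved in the Appendix. Write $\omega_f(\delta)=\sup_{|x-z|\le\delta}|f(x)-f(z)|$. Call a profile $g=Re^{\ii\varphi}$ \emph{$M$-regular} if $R$ and $\varphi'$ are continuous with values in $[1/M,M]$, and $\varphi(x+\pi)=\varphi(x)+\pi$. For such a profile,
\begin{equation}\label{arc}
Tg(x)=\frac12\int_{\zeta(x)-\pi}^{\zeta(x)}g,\qquad \zeta(x)=\varphi^{-1}\big(\varphi(x)+\tfrac\pi2\big).
\end{equation}

\begin{lemma}[Linear regime]\label{local}
There is $\epsilon_*>0$ such that, whenever $d_t:=\Lambda^t\|f_0\|_\infty\le\epsilon_*$, we have $\|f_t\|_\infty\le Cd_t$ and
\[
\|f_t-L^tf_0\|_\infty\le Cd_t^2+C\Lambda^t\sum_{s<t}(2/\Lambda)^s\,\omega_{f_0}(Cd_s).
\]
\end{lemma}

\begin{lemma}[Regular profiles]\label{regular}
Let $g$ be $M$-regular.
\begin{itemize}
\item[i)] $Tg$ is $M^9$-regular. If $g$ and $Tg$ are uniformly within $\epsilon\le1/10$ of $E$, the angle $\varphi_+$ of $Tg$ satisfies $\|\log\varphi_+'\|_\infty\le2\|\log\varphi'\|_\infty+C\epsilon$.
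\item[ii)] If $y$ is any profile with $d=\|y-g\|_\infty\le1/(2M)$, then $\|Ty-Tg\|_\infty\le(\frac\pi2+\frac{4\pi}3M^3)d$. For $M=1.01$ this is at most $6d$.
\end{itemize}
\end{lemma}

We now follow the dominant mode beyond the linear regime. It has a reflection symmetry, and symmetric profiles can be compared with $E$.

\begin{proposition}[Escape along the dominant mode]\label{escape}
There is $\eta_*>0$ with the following properties. For $0<\eta\le\eta_*$, let $g_s=T^s(E(1+\eta v))$, and let $n$ be the largest integer with $\Lambda^n\eta\le\eta_*$. Then $g_0,\dots,g_n$ are $1.01$-regular. For every $\epsilon>0$ there is $J$, independent of $\eta$, such that $\rho(g_{n+J})>1-\epsilon$.
\end{proposition}

\begin{proof}
For small $\eta_*$, Lemma \ref{local} gives
\begin{equation}\label{ref}
\|g_s-E(1+\Lambda^s\eta v)\|_\infty\le C(\Lambda^s\eta)^2,\qquad s\le n.
\end{equation}
By Lemma \ref{regular} i), every $g_s$ is regular and, since $\Lambda>2$, its angle satisfies $\|\log\varphi_s'\|_\infty\le C\Lambda^s\eta$ for $s\le n$. This proves the first claim if $\eta_*$ is small.

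For $\kappa\ge1$, let $\mathcal K(\kappa)$ be the set of regular profiles $g=a+\ii b$ such that $g(-x)=\overline{g(x)}$ and
\[
a(x)\ge\kappa\cos x,\qquad b(x)\le\sin x\qquad(0\le x\le\pi/2).
\]
We have $g_0\in\mathcal K(1)$, because
\[
Ev=\cos x\,\big(1+2(q-1)\sin^2x\big)-\ii\sin x\,\big(1+2(q-1)\cos^2x\big).
\]
Let $g\in\mathcal K(\kappa)$. Its angle can be taken odd, and then maps $[0,\pi/2]$ onto itself. The map $T$ preserves the symmetry, and on this interval \eqref{arc} gives $Tg=a_++\ii b_+$ with
\begin{equation}\label{ab}
a_+(x)=\int_0^{\chi(x)}a,\qquad b_+(x)=\int_{\chi(x)}^{\pi/2}b,\qquad
\chi(x)=\varphi^{-1}\big(\tfrac\pi2-\varphi(x)\big).
\end{equation}
From $\tan\varphi(x)\le\kappa^{-1}\tan x$ and $\tan\varphi(\chi(x))\tan\varphi(x)=1$ we get
\[
\chi(x)\ge\chi_\kappa(x):=\arctan(\kappa^2\cot x)\ge\pi/2-x .
\]
Hence $b_+\le\sin$ and $a_+\ge Ha$, where $Hu(x)=\int_0^{\pi/2-x}u$. Since $H\cos=\cos$, the set $\mathcal K(\kappa)$ is invariant. For $u\ge0$,
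\[
H^2u(x)=\int_0^{\pi/2}\min\{\tfrac\pi2-x,\tfrac\pi2-z\}\,u(z)\,dz\ge\cos x\int_0^{\pi/2}u\cos .
\]
Taking $u=a-\kappa\cos$, we obtain
\begin{equation}\label{gain}
T^2g\in\mathcal K\Big(\kappa+\int_0^{\pi/2}(a-\kappa\cos)\cos\Big).
\end{equation}

For $g=g_n$ and $\kappa=1$, \eqref{ref} shows that this integral is at least $\frac\pi4\Lambda^n\eta-C(\Lambda^n\eta)^2\ge\eta_*/(2\Lambda)$, if $\eta_*$ is small. So $g_{n+2}\in\mathcal K(\kappa_0)$ with $\kappa_0=1+\eta_*/(2\Lambda)$. If $g\in\mathcal K(\kappa)$ and $\kappa\ge\kappa_0$, then \eqref{ab} gives $a_+\ge\kappa\sin\chi_{\kappa_0}$. Applying \eqref{gain} to $Tg$ yields
\[
T^3g\in\mathcal K\big((1+\theta)\kappa\big),\qquad \theta=\int_0^{\pi/2}(\sin\chi_{\kappa_0}-\cos)\cos>0 .
\]
Thus $g_{n+2+3j}\in\mathcal K(\kappa)$ with $\kappa=(1+\theta)^j\kappa_0$. Its real part $a$ is nonincreasing on $[0,\pi/2]$, by \eqref{ab} at the previous step. With $\alpha=\int_0^{\pi/2}a\ge\kappa$, one more application of \eqref{ab} gives
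\[
\tfrac2\pi\chi_\kappa\le a_+/\alpha\le1,\qquad 0\le b_+/\alpha\le1/\kappa .
\]
As $j\to\infty$, it follows that $g_{n+3+3j}/\alpha\to1$ in $L^2(-\pi/2,\pi/2)$, uniformly in $\eta$. So its index tends to $1$, uniformly in $\eta$.
\end{proof}

\begin{theorem}[Balance with high probability]\label{random}
Let $m=2$. Let the rows of $\Y(0)$ be independent, with a fixed rotationally invariant density of finite second moment. Let $\Delta(t)$ be the fraction of unbalanced triads in $\X(t+1)$, and let $t_N=\log N/(2\log\Lambda)$. As $N\to\infty$:
\begin{itemize}
\item[i)] the probability that the model converges in finite time tends to $1$;
\item[ii)] for every sequence $h_N\to\infty$, in probability,
\[
\max_{1\le t\le t_N-h_N}\big|\Delta(t)-\tfrac14\big|\to0,\qquad \sup_{t\ge t_N+h_N}\Delta(t)\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Initial fluctuation.} Reversing one agent's initial opinion reverses it at all times and affects neither $\rho$ nor $\Delta$. So we may take $y_j(0)=r_je^{\ii\phi_j}$, with $\phi_j$ uniform on $[0,\pi)$ and independent of $r_j$. After sorting the agents by angle, a positive multiple of $\Y(1)$ is represented by $G_N(\Phi_N(x))$. Here $\Phi_N$ equals the $j$-th smallest angle on the $j$-th interval, and
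\[
G_N(\phi)=\frac{\pi}{2N\,\mathbb Er_1}\sum_j\sgn\big(\cos(\phi-\phi_j)\big)\,r_je^{\ii\phi_j},
\qquad \mathbb EG_N=E .
\]
Write this profile as $E(1+f^N)$. Indicators of intervals, multiplied by a fixed square-integrable function, form a Donsker class \cite{VW}. So $\sqrt N(G_N-E)$ and the empirical process of the angles converge jointly to continuous Gaussian processes. In particular, if $F_N$ is the empirical distribution function of the angles, $\Phi_N(x)-x=x-\pi F_N(x)+o_P(N^{-1/2})$ uniformly. Therefore $\sqrt Nf^N=N^{-1/2}\sum_j\psi_j+o_P(1)$ uniformly on $[0,\pi)$, where, in the original labeling,
\[
\psi_j(x)=\frac{\pi r_j}{2\,\mathbb Er_1}\sgn\big(\cos(x-\phi_j)\big)e^{\ii(\phi_j-x)}-1-\ii\big(\pi\mathbf 1_{\{\phi_j\le x\}}-x\big).
\]
Thus $\sqrt Nf^N$ converges in law to a continuous $\pi$-periodic Gaussian process $\xi$.

The variable $\int_0^\pi\psi_1\cdot v$ is affine in $r_1$. Its slope is continuous in $\phi_1$, and at $\phi_1=0$ it is a positive multiple of
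\[
\int_{-\pi/2}^{\pi/2}(\cos x\cos2x+q\sin x\sin2x)\,dx=\frac{2+4q}3 .
\]
Since $r_1$ is not constant, the Gaussian variable $\int_0^\pi\xi\cdot v$ has positive variance. So $\Pi\xi\ne0$ almost surely. By Skorokhod's representation theorem, we may assume that $\sqrt Nf^N\to\xi$ uniformly, almost surely. Fix such a realization, and translate so that $\Pi\xi=cv$ with $c>0$. The iterate $f^N_s$ describes $\Y(s+1)$.

\emph{Before $t_N$.} By Lemma \ref{local}, $\|f_s^N\|_\infty\to0$ uniformly for $s\le t_N-h_N$. The appraisals then differ from $\sgn\cos(x-z)$ on a vanishing fraction of the pairs. Three independent uniform lines give an unbalanced triad exactly when they do not fit in a right angle, which has probability $1/4$. This proves the first half of ii).

\emph{After $t_N$.} Fix $\epsilon\in(0,1/6)$ and take $J$ from Proposition \ref{escape}. For a small $\eta>0$, let $s_N$ be the first integer with $\eta_N:=c\Lambda^{s_N}N^{-1/2}\ge\eta$. Then $s_N=t_N+O(1)$, and $\eta_N<\Lambda\eta$ for large $N$. Lemma \ref{mode} gives $L^{s_N}f^N-\eta_Nv\to0$ uniformly. At time $s_N$, the last term in Lemma \ref{local} equals
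\[
\frac{C\eta_N}{c}\sum_{s<s_N}(2/\Lambda)^s\,\omega_{\sqrt Nf^N}\big(C\Lambda^s\|f^N\|_\infty\big).
\]
It tends to zero by dominated convergence, since $\xi$ is uniformly continuous. Hence $\|f^N_{s_N}-\eta_Nv\|_\infty\le C_\xi\eta^2$ for large $N$.

Compare the following iterates with the profiles $g_s$ of Proposition \ref{escape} for the amplitude $\eta_N$. By Lemma \ref{regular}, each of the first $n\le\log(\eta_*/\eta)/\log\Lambda$ steps multiplies the distance by at most $6$. The next $J$ steps multiply it by at most a constant depending only on $J$. All these distances are therefore at most
\[
C_{\xi,J}\;\eta^{\,2-\log6/\log\Lambda}.
\]
The exponent is positive because $\Lambda^2>6$, so the smallness condition of Lemma \ref{regular} ii) holds at every step if $\eta$ is small. As $g_{n+J}$ is regular with a constant depending only on $J$, a small enough fixed $\eta$ also gives $\rho(t)>1-2\epsilon$ at a time $t=t_N+O(1)$, for all large $N$. By Lemma \ref{mono} this persists. Since $\epsilon$ is arbitrary,
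\begin{equation}\label{one}
\inf_{t\ge t_N+h_N}\rho(t)\to1\quad\text{in probability}.
\end{equation}

Almost surely $\Y(0)$ is generic, so \eqref{one} and Theorem \ref{planar} prove i). For generic data no appraisal is zero, and $\tr\A(t)^3=1-2\Delta(t)+O(1/N)$. On the other hand, $\lambda_1(\A(t))\ge\rho(t)$ and $\|\A(t)\|\le1$ give $\tr\A(t)^3\ge\rho(t)^3-(1-\rho(t)^2)^{3/2}$. Together with \eqref{one}, this proves the second half of ii).
\end{proof}

\section{Conclusion}\label{s:conc}

For any number of topics, a decay factor above $2/3$ is the relative size of a balanced core, and this gives sharp criteria for finite-time convergence. Balance can fail on open sets of initial conditions. For two topics and i.i.d.\ centered Gaussian opinions, however, its probability tends to one as the group grows.

Two questions remain open. We do not know whether, for $m\ge3$, a core smaller than the whole group can form with positive probability, or whether Gaussian opinions reach balance with high probability. Also, Theorem \ref{random} gives only a lower bound on the time at which the last unbalanced triad disappears.

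\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{local}]
We first study one step $f\mapsto f_+$, with $\epsilon=\|f\|_\infty\le1/10$. The angle $\vartheta=\arg(1+f)$ satisfies $|\vartheta|\le2\epsilon$ and $\vartheta=\mathrm{Im}f+O(\epsilon^2)$. For $z=x+\pi/2+w$ with $|w|\le\pi/2$, the sign in the definition of $T$ is $\sgn(\vartheta(x)-\vartheta(z)-w)$. It equals $\sgn(-w)$ unless $|w|\le4\epsilon$, and in that window $e^{\ii(z-x)}(1+f(z))=\ii+O(\epsilon)$. Hence
\[
f_+(x)=Kf(x)+\frac\ii2\int_{-4\epsilon}^{4\epsilon}\sgn\big(\vartheta(x)-\vartheta(x+\tfrac\pi2+w)-w\big)\,dw+O(\epsilon^2).
\]
For a constant $|c|\le4\epsilon$ we have $\frac12\int_{-4\epsilon}^{4\epsilon}\sgn(c-w)\,dw=c$. By monotonicity of the sign,
\[
f_+(x)=Kf(x)+\ii\big(\mathrm{Im}f(x)-\tau(x)\big)+O(\epsilon^2),
\]
where $\tau(x)$ lies between the infimum and the supremum of $\mathrm{Im}f$ within distance $4\epsilon$ of $x+\pi/2$. Since $Kf$ is $C\epsilon$-Lipschitz,
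\begin{align}
\|f_+-Lf\|_\infty&\le\omega_f(4\epsilon)+C\epsilon^2,\label{e1}\\
\omega_{f_+}(\delta)&\le2\,\omega_f(\delta+8\epsilon)+C\epsilon(\delta+\epsilon).\label{e2}
\end{align}

Assume inductively that $\|f_s\|_\infty\le Bd_s\le1/10$ for $s<t$, with $B\ge1$ to be chosen. Fix $s<t$ and iterate \eqref{e2} backwards from $\delta=4\|f_s\|_\infty$. All arguments that occur are at most $8B\sum_{j\le s}d_j\le16Bd_s$, and $\sum_{j<s}2^{s-j}d_j\le Cd_s$ because $\Lambda>2$. With \eqref{e1}, this yields
\[
\|f_{s+1}-Lf_s\|_\infty\le2^s\omega_{f_0}(16Bd_s)+CB^2d_s^2 .
\]
By Lemma \ref{mode}, $L^j$ has operator norm at most $C\Lambda^j$ for the supremum norm. Summing the propagated errors,
\[
\|f_t-L^tf_0\|_\infty\le CB^2d_t^2+C\Lambda^t\sum_{s<t}(2/\Lambda)^s\omega_{f_0}(16Bd_s).
\]
As $\omega_{f_0}\le2\|f_0\|_\infty$, we get $\|f_t\|_\infty\le C_1(1+B^2d_t)d_t$, with $C_1\ge1$ independent of $B$. The choices $B=2C_1$ and $\epsilon_*=1/(10B^2)$ close the induction.
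\end{proof}

\begin{proof}[Proof of Lemma \ref{regular}]
i) Put $h(x)=Tg(x)\cdot e^{\ii\varphi(x)}=\frac12\int_0^\pi|g(z)\cdot e^{\ii\varphi(x)}|\,dz$. For each unit vector $u$, the substitution $z\mapsto\varphi(z)$ shows that $\frac12\int_0^\pi|g\cdot u|\in[M^{-2},M^2]$. Hence $M^{-2}\le h\le|Tg|\le M^2$. In particular, $\varphi_+$ can be chosen within $\pi/2$ of $\varphi$, so that $\varphi_+(x+\pi)=\varphi_+(x)+\pi$. Differentiating \eqref{arc} gives $(Tg)'=\zeta'R(\zeta)\,\ii e^{\ii\varphi}$, and therefore
\[
\varphi_+'(x)=\frac{\varphi'(x)}{\varphi'(\zeta(x))}\cdot\frac{R(\zeta(x))\,h(x)}{|Tg(x)|^2}\in[M^{-9},M^9].
\]
Under the additional hypothesis, the logarithm of the second factor is $O(\epsilon)$.

ii) The angle between $y(x)$ and $g(x)$ is at most $\arcsin(Md)\le\pi Md/3$. So the signs of $y(x)\cdot y(z)$ and $g(x)\cdot g(z)$ can differ only if $\varphi(z)-\varphi(x)$ is within $2\pi Md/3$ of $\pi/2$ modulo $\pi$. These $z\in[0,\pi]$ have measure at most $4\pi M^2d/3$. Changing the signs in $Tg(x)$ thus costs at most $4\pi M^3d/3$, and then replacing $g(z)$ by $y(z)$ costs at most $\pi d/2$.
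\end{proof}

\end{document}
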